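# The Price of Sharing a Loss Weight across Heterogeneous Denoising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven loss weighting (DLW) trains a pixelwise fidelity weight on some denoising models and reuses it in others. We ask how much accuracy on the other models must be given up to fit a source model, and we answer up to constant factors. Consider convex regularizers of normalized complexity $\rho$, for which a constant weight guarantees mean absolute error $\sqrt\rho$. A weight designed for one model attains error of order $\rho$. A weight shared by two models attains only an explicit scale $a(\rho)$ in the worst case, and a single weight attains this scale for all models at once. For Gaussian noise, $a(\rho)\asymp\sqrt\rho/\log^{3/4}(1/\rho)$. Between these extremes, source error $a/k$ is compatible with target error $ka$, and in the worst case with nothing smaller. In particular, an optimally trained weight can be far worse on a target than a constant weight. For linear models we show that this conflict disappears.

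## 1. Introduction

A weighted variational denoiser estimates a clean image $\bar X\in\mathbb R^M$ from $Y=\bar X+N$ by

$$\hat X(W,R)=\arg\min_X\ \frac12\sum_{i=1}^M W_i^2(Y_i-X_i)^2+R(X).\tag{1.1}$$

The regularizer $R$ specifies the model, and the weight $W$ says how closely each pixel is fitted. In the DLW scheme of Rui et al. [1], a network $W=h_\theta(Y)$ is trained to minimize the average error of $T$ source models. It is then inserted into a target model $\tau R$, where $\tau$ is a trade-off parameter.

Such a weight can suppress noisy pixels. It can also use the noise to cancel the errors of one particular regularizer, and this second ability need not transfer. In the experiments of [1], the network trained only on spatial total variation is the best one for that model, yet the worst of seven on the composite targets. This raises our question: *when the weight function is unrestricted, how much does fitting a source model necessarily cost a target model?*

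The closest earlier work falls into four groups. a) Rui et al. [1] bound the transfer error by a divergence between regularizers, and Liao et al. [2] give a discrepancy bound for transferred hyperparameters. Both are upper bounds, informative when the tasks are close. b) Hintermüller et al. [3] analyze spatially varying weights for one-dimensional total variation. Oymak and Hassibi [4] find the worst-case Gaussian risk of any convex regularizer under a constant weight. We use their measure of complexity. c) Ma et al. [5] and Barak-Pelleg and Berend [6] show that a teacher who knows the truth can accelerate a known estimator by selecting samples. Zhu et al. [7] study teaching several learners at once. Our weights act as such a teacher for arbitrary convex models in high dimension. d) For heteroscedastic regression with Gaussian covariates, Baby et al. [8] obtain, up to logarithms, a rate containing the squared ratio of dimension to sample size.

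To our knowledge, none of these works identifies the best error of a shared weight or proves that fitting and transferring conflict. This work makes three contributions.

1. We find the optimal worst-case training error for every number of source models. The whole price of sharing is paid at the second model.
2. We find the full trade-off between source error and target error, using explicit weights and a lower bound valid for every weight.
3. We obtain a polynomial gain for the nuclear norm. For linear models we obtain a squared rate with explicit constants and no logarithms.

Sec. 2 constructs the weights and states the main theorems. Sec. 3 treats specific models, and Sec. 4 discusses limitations. The proofs are in Appendix A.

## 2. Proposed Method

### 2.1. Notations

Products, squares and absolute values of vectors are entrywise. Inner products and norms are normalized:

$$\langle x,y\rangle=\frac1M\sum_i x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1M\sum_i|x_i|.$$

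Distances refer to $\|\cdot\|$, while $\partial R$ is the usual, unnormalized subdifferential. We write $t_-=\max(-t,0)$.

Except in Proposition 2.7, the image $\bar X$ is fixed. A *weighting rule* is any measurable map from $Y$, or equivalently from $N$, to $W\in(0,\infty)^M$. Every DLW network is such a rule. Put

$$\mathrm{MAE}(W,R)=\mathbb E\|\hat X(W,R)-\bar X\|_1,\qquad \mathrm{MSE}(W,R)=\mathbb E\|\hat X(W,R)-\bar X\|^2.$$

**Assumption 2.1.** The entries $N_i$ are independent and symmetric. There are $\Lambda\ge1$ and a symmetric random variable $\xi$ with $\mathbb E\xi^2\le\Lambda^2$ such that $|\xi|$ stochastically dominates every $|N_i|$, and

$$t/\Lambda\le\mathbb P(|N_i|\le t)\le\Lambda t\qquad(0<t\le1).$$

This allows spatially varying Gaussian noise and its mixtures with symmetric impulses. The variable $\xi$ describes the noise that the models can tolerate, which may have heavier tails than the actual noise. Let $\Xi$ consist of $M$ independent copies of $\xi$, and define

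$$\mathcal R(\rho)=\left\{R\text{ proper, closed and convex}:\ \mathbb E\operatorname{dist}^2\big(\Xi,\partial R(\bar X)\big)\le\rho\right\}.$$

For standard Gaussian $\xi$, this is the complexity of [4] divided by $M$. The class is closed under convex combinations, so it includes composite regularizers. The constant weight $W=\mathbf 1$ gives MSE at most $\rho$, and hence MAE at most $\sqrt\rho$, throughout the class (see Appendix A.1).

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Lambda$. In this section $\rho$ is small enough and $\rho M$ is large enough, both in terms of $\Lambda$.

Let $b$ be the nonincreasing function on $(0,1)$ for which $b(U)$ has the law of $|\xi|$ when $U$ is uniform. Extend it by zero to $[1,\infty)$. Put $m=\mathbb E|\xi|\in[1/(2\Lambda),\Lambda]$. The *critical scale* $a=a(\rho)$ is the solution of

$$\Psi(a):=\int_0^1b(t)\min\left(a,\frac{a^2}{t}\right)dt=\rho.\tag{2.1}$$

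The function $\Psi$ is continuous and increasing on $[0,1]$. It satisfies $ms^2\le\Psi(s)\le\sqrt2\Lambda s^{3/2}$, the upper bound by Cauchy–Schwarz. Thus $c\rho^{2/3}\le a\le C\sqrt\rho$. For a fixed $\xi$, integration gives the following orders as $\rho\to0$.

| Tolerated noise $\xi$ | Order of $a(\rho)$ |
|---|---|
| bounded | $\sqrt\rho/\log^{1/2}(1/\rho)$ |
| Gaussian | $\sqrt\rho/\log^{3/4}(1/\rho)$ |
| tail of order $t^{-q}$, $q>2$ | $\rho^{q/(2q-1)}$ |

### 2.2. A weight for all models

Let $b_a$ be $b$ with its values on $[0,a]$ replaced by their average. Define

$$\phi(t)=\frac{b_a(t)}{\max(t,a)},\qquad u_i=\phi(\Lambda|N_i|),\qquad w^0=\frac{1+u}{4},\qquad W^0=\sqrt{w^0}.\tag{2.2}$$

The weighted noise $uN$ takes its largest values at nearly clean pixels, but it is no harder to tolerate than $\Xi$. Meanwhile the mean of $u_i$ has order $\rho/a^2$, which makes the fidelity term much stiffer. No source model is used.

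### 2.3. Adapting the weight to a source model

Fix a source $R_1\in\mathcal R(\rho)$ and a number $k\ge1$. Put $\sigma=\operatorname{sign}N$ and $\kappa=k\rho/(32\Lambda^2a)$. Let $e$ solve the convex problem

$$\min_e\ \frac12\sum_iw_i^0(N_i-e_i)^2+R_1(\bar X+e)+\kappa\sum_i(\sigma_ie_i)_-.$$

Its optimality condition provides $\mu\in[0,\kappa]^M$ such that

$$w^0(N-e)+\sigma\mu\in\partial R_1(\bar X+e),\qquad \mu_i\sigma_ie_i=-\kappa(\sigma_ie_i)_-.\tag{2.3}$$

Choose $\mu$ of least norm. If $\mu_i>0$, then $\sigma_i(N_i-e_i)\ge|N_i|$, which is positive almost surely. We can therefore define

$$W_i^{(k)}=\left(w_i^0+\frac{\mu_i}{|N_i-e_i|}\right)^{1/2},$$

where the fraction is zero if $\mu_i=0$.

**Lemma 2.2.** The weight $w=(W^{(k)})^2$ satisfies $w\ge w^0$ and $|(w-w^0)N|\le\kappa$. Moreover, $\hat X(W^{(k)},R_1)=\bar X+e$.

The inequalities follow from the definition. The last claim holds because (2.3) now reads $w(N-e)\in\partial R_1(\bar X+e)$.

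### 2.4. Theoretical analysis

#### 2.4.1. Training error estimation

The best value of the DLW objective for the hardest $T$ source models is

$$\mathcal E_T(\rho)=\sup_{R_1,\dots,R_T\in\mathcal R(\rho)}\ \inf_W\ \frac1T\sum_{t=1}^T\mathrm{MAE}(W,R_t),$$

where the infimum runs over all weighting rules.

**Theorem 2.3 (Price of sharing).** Under Assumption 2.1,

$$\mathcal E_1(\rho)\asymp\rho,\qquad \mathcal E_T(\rho)\asymp a(\rho)\quad\text{for every }T\ge2.$$

Thus a dedicated weight squares the guarantee $\sqrt\rho$ for every convex regularizer. For Gaussian $\xi$, a second model reduces this gain to a factor $\log^{3/4}(1/\rho)$, and further models cost at most a constant factor.

We use MAE because the worst-case MSE has order $\rho$ for every $T$: no weight helps a model that leaves a fraction of order $\rho$ of the pixels unregularized.

#### 2.4.2. Generalization error estimation

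Theorem 2.3 describes the two endpoints of the following trade-off.

**Theorem 2.4 (Achievable trade-off).** Let Assumption 2.1 hold, $R_1\in\mathcal R(\rho)$ and $1\le k\le ma/\rho$. Then

$$\mathrm{MAE}(W^{(k)},R_1)\le C\frac ak,\qquad \sup_{R\in\mathcal R(\rho)}\mathrm{MAE}(W^{(k)},kR)\le Cka.$$

For $k=1$, both bounds also hold for $W^0$.

The target uses the parameter $\tau=k$. It need not be smooth or resemble the source. The next theorem shows that no other weight or choice of $\tau$ improves this curve.

**Theorem 2.5 (Necessary trade-off).** Let Assumption 2.1 hold and $k\ge1$. There are $R_1,R_2\in\mathcal R(\rho)$, both indicator functions of polyhedral cones with apex $\bar X$, for which the following holds with probability at least $3/4$.

For every $W\in(0,\infty)^M$, the errors $e=\hat X(W,R_1)-\bar X$ and $e'=\hat X(W,R_2)-\bar X$ satisfy at least one of

1. $\|e\|_1\ge ca/k$ and $\|e\|^2\ge c\rho$;
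2. $\|e'\|_1\ge cka$ and $\|e'\|^2\ge ck^2\rho$.

If $k\le ca/\rho$, then on the same event each model separately has a weight that restores $\bar X$ exactly.

Indicator functions are unchanged by $\tau$. By Markov's inequality, a rule with source MAE at most $ca/(4k)$ has target MAE at least $cka/2$. Hence, along the optimal worst-case curve,

$$\text{source error}\ \times\ \text{target error}\ \asymp\ a(\rho)^2.$$

Taking $k=ca/\rho$ gives a consequence for the MSE loss used in [1].

**Corollary 2.6 (Negative transfer).** Let $N_i$ and $\xi$ be standard Gaussian. There are a source and a target in $\mathcal R(\rho)$ such that, with probability at least $3/4$, each can be restored exactly, but every weight that restores the source exactly has

$$\|\hat X(W,R_2)-\bar X\|^2\ge c\log^{-3/2}(1/\rho).$$

The constant weight has MSE at most $\rho$ on the same target. The failure occurs at the optimum of the source objective, so more training data cannot remove it.

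The lower bounds apply even to a network that knows the clean image. When the image is random, the upper bounds can be realized from $Y$ alone.

**Proposition 2.7.** Let $\bar X$ be random and independent of $N$, and suppose that the models considered belong to $\mathcal R(\rho)$ at almost every $\bar X$. Let $\beta$ be the infimum of the MAE over all estimators of $\bar X$ from $Y$. Then a randomized weight function of $Y$ satisfies the bounds of Theorem 2.4 with $2\beta$ added to each.

No weight can attain an error below $\beta$, so a term of this order is unavoidable.

## 3. Results for specific models

### 3.1. The nuclear norm

The nuclear norm, one of the source models in [1], tolerates much heavier tails than Gaussian ones. Formula (2.1) converts this tolerance into accuracy.

**Corollary 3.1.** Let $\bar X$ be an $n_1\times n_2$ matrix of rank $r$, where $n_1\ge n_2$ and $1\le r\le cn_2$. Let $N$ be standard Gaussian and $R(X)=6\sqrt{n_1}\|X\|_*$. A weight of the form (2.2), determined by $N$ and $r/n_2$ alone, satisfies

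$$\mathrm{MAE}(W^0,R)\le C(r/n_2)^{2/3}.$$

The corresponding guarantee for a constant weight is $C(r/n_2)^{1/2}$. No incoherence condition is needed.

### 3.2. Linear models

For a subspace $L$, let $R_L$ be the indicator function of $\bar X+L$.

**Theorem 3.2.** Let $N$ be standard Gaussian and $W^*=1/|N|$. For every subspace $L$ of dimension $\rho M$, with orthogonal projector $P$,

$$\mathrm{MAE}(W^*,R_L)\le\sqrt{\tfrac2\pi}\,\rho,\qquad \tfrac2\pi\rho^2\le\mathrm{MSE}(W^*,R_L)\le\tfrac4\pi\rho\max_iP_{ii}.$$

No rule has a smaller average MSE over the $2^M$ copies of $L$ obtained by changing signs of coordinates.

One weight therefore attains the single-model rate $\rho$ for all linear models together, and the conflict in Theorem 2.5 is a nonlinear effect. If $L$ is invariant under cyclic shifts, then $P_{ii}=\rho$. The MSE falls from $\rho$ to order $\rho^2$, which doubles the PSNR gain to within 2 dB.

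## 4. Conclusions

For convex denoisers, the cost of sharing a fidelity weight is governed by the scale $a(\rho)$ in (2.1). Two models can force this error, one explicit weight attains it for all models, and improving a source by a factor $k$ can cost a target the same factor.

The analysis has three limitations. First, the lower bounds are worst-case statements about constructed cones. We do not prove them for a specific pair such as total variation and the nuclear norm. Second, independence and symmetry exclude stripe noise and one-sided noise. Third, we determine what weight functions can achieve, but not the network size or amount of data needed to learn them.

## Appendix A. Proof of Lemmas and Theorems

### A.1. Two auxiliary lemmas

For $R\in\mathcal R(\rho)$, write

$$d(g)=\operatorname{dist}(g,\partial R(\bar X)),\qquad f(x)=\sup_{s\in\partial R(\bar X)}\langle s,x\rangle.$$

Projecting $g$ onto $\partial R(\bar X)$ gives

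$$\langle g,x\rangle\le f(x)+d(g)\|x\|.\tag{A.1}$$

If $e=\hat X(W,\tau R)-\bar X$ and $w=W^2$, then $w(N-e)\in\tau\partial R(\bar X+e)$. Monotonicity of $\partial R$ gives

$$\langle w,e^2\rangle+\tau f(e)\le\langle wN,e\rangle.\tag{A.2}$$

In particular, $f(e)$ is finite.

**Lemma A.1.** Let $\zeta$ have independent symmetric entries. Suppose that each $|\zeta_i|$ is stochastically dominated by $b(U)$, by $b_a(U)$, or by the constant $m$. Then $\mathbb Ed(\zeta)^2\le\rho$.

*Proof.* The function $d^2$ is convex. With the other coordinates fixed, its average at the two values $\pm t$ of one coordinate is convex and nondecreasing in $t\ge0$. Both $b_a(U)$ and $m$ are conditional expectations of $b(U)$. By domination and Jensen's inequality, replacing $\zeta_i$ with an independent copy of $\xi$ cannot decrease the expectation. Replace the coordinates one at a time. ∎

For $W=\mathbf 1$ and $\tau=1$, (A.1) and (A.2) give $\|e\|\le d(N)$, as in [4]. This proves the constant-weight bound of Sec. 2.1. Also $d(0)\le\sqrt\rho$, so

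$$F(x):=f(x)+\sqrt\rho\,\|x\|\ge0.$$

Define

$$Q(x)=\tfrac18\|x\|^2+\tfrac14\langle u,x^2\rangle+\tfrac12F(x).$$

For $0<t\le1$ we have $t/\Lambda^2\le\mathbb P(\Lambda|N_i|\le t)\le t$. The function $\phi$ is nonincreasing, vanishes on $[1,\infty)$, and has integral $\rho/a^2$. Therefore

$$\frac{\rho}{\Lambda^2a^2}\le\mathbb Eu_i\le\frac\rho{a^2}.\tag{A.3}$$

Moreover, $au_i$ and $u_i|N_i|$ are at most $b_a(\Lambda|N_i|)$, which is stochastically dominated by $b_a(U)$.

The next lemma says that an error vector cannot avoid the heavily weighted pixels. Its proof uses symmetrization and contraction [9] with an offset, as in [10], and is in the spirit of the small-ball method [11].

**Lemma A.2.** There is a random variable $Z$ with $\mathbb EZ\le\rho$ such that, simultaneously for all $x$,

$$\frac{\rho}{\Lambda^2a}\|x\|_1\le16Q(x)+Z.$$

*Proof.* Let $G(x)=f(x)+\|x\|^2$, take suprema over $\{f<\infty\}$, and put

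$$Z_0=\sup_x\big[a\langle\mathbb Eu-u,|x|\rangle-2G(x)\big].$$

Let $u'$ be an independent copy of $u$, and let $\epsilon$ be a vector of independent uniform signs. By Jensen's inequality and the symmetry of $u'-u$,

$$\mathbb EZ_0\le\mathbb E\sup_x\big[a\langle\epsilon(u'-u),|x|\rangle-2G(x)\big]\le2\,\mathbb E\sup_x\big[a\langle\epsilon u,|x|\rangle-G(x)\big].$$

The absolute values can be removed one at a time. Fix everything except $\epsilon_i$, and let $A(x)$ collect the other terms. The average over $\epsilon_i$ is

$$\tfrac12\sup_{x,y}\Big[A(x)+A(y)+\frac{au_i}{M}(|x_i|-|y_i|)\Big].$$

Since $|x_i|-|y_i|\le|x_i-y_i|$ and $x,y$ may be exchanged, replacing $|x_i|-|y_i|$ by $x_i-y_i$ cannot decrease it. Hence (A.1) and Lemma A.1 give

$$\mathbb EZ_0\le2\,\mathbb E\sup_x\big[d(a\epsilon u)\|x\|-\|x\|^2\big]\le\rho/2.$$

Finally, by (A.3) and $a|x_i|\le(x_i^2+a^2)/2$,

$$\frac{\rho}{\Lambda^2a}\|x\|_1\le\tfrac12\langle u,x^2\rangle+2G(x)+\tfrac12a^2\|u\|_1+Z_0.$$

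The first two terms total at most $16Q(x)$. Let $Z$ be the sum of the last two. ∎

### A.2. Proof of Theorem 2.4

For the regularizer under consideration, set

$$\Delta=\tfrac14d(N)+\tfrac14d(uN)+\sqrt\rho.$$

Lemma A.1 gives $\mathbb E\Delta^2\le9\rho/4$, and (A.1) gives

$$\langle w^0N,x\rangle\le\tfrac12f(x)+(\Delta-\sqrt\rho)\|x\|.\tag{A.4}$$

*1) Target error.* Let $w\ge w^0$ satisfy $|(w-w^0)N|\le\kappa$. This covers both $W^{(k)}$ and $W^0$. Let $e$ be the error of the model $kR$. Combine (A.2) with (A.4), and add $(k-\frac12)\sqrt\rho\|e\|$ to both sides. This yields

$$\langle w^0,e^2\rangle+(k-\tfrac12)F(e)\le k\Delta\|e\|+\kappa\|e\|_1.$$

Put $x=e/k$ and divide by $k^2$. Since $k\ge1$ and $\Delta\|x\|\le\frac18\|x\|^2+2\Delta^2$,

$$Q(x)\le2\Delta^2+\frac{\rho}{32\Lambda^2a}\|x\|_1.$$

Lemma A.2 now gives

$$\frac{\rho}{2\Lambda^2a}\|x\|_1\le32\Delta^2+Z.$$

Taking expectations, $\mathbb E\|e\|_1\le146\Lambda^2ka$.

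*2) Source error.* By Lemma 2.2, the source error is the vector $e$ in (2.3). Monotonicity of $\partial R_1$ gives

$$\langle w^0,e^2\rangle+f(e)+\kappa\|(\sigma e)_-\|_1\le\langle w^0N,e\rangle.$$

Using (A.4) as above, we obtain $Q(e)+\kappa\|(\sigma e)_-\|_1\le2\Delta^2$. Also, by (A.1),

$$m\langle\sigma,e\rangle\le F(e)+\tfrac14\|e\|^2+d(m\sigma)^2\le2Q(e)+d(m\sigma)^2.$$

Since $\|e\|_1=\langle\sigma,e\rangle+2\|(\sigma e)_-\|_1$, Lemma A.1 yields

$$\mathbb E\|e\|_1\le\frac{10\rho}{m}+\frac{9\rho}{\kappa}\le C\frac ak.$$

The last step uses $k\le ma/\rho$. ∎

### A.3. Proof of Theorem 2.5

It suffices to construct the models in $\mathcal R(C_1\rho)$ for a constant $C_1\ge1$. Indeed, $\Psi(a/C_1)\le\Psi(a)/C_1$ implies $a(\rho/C_1)\ge a(\rho)/C_1$, so we may afterwards replace $\rho$ by $\rho/C_1$.

*1) The cones.* Fix a set $B$ of $\lceil\rho M\rceil\le M/4$ pixels. Let

$$p_j=\min(a,\,4\Lambda a^2M/j),\qquad j=1,\dots,M,$$

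and let $V$ be the convex hull of all signed permutations of $p$. It contains every vector whose $j$-th largest modulus is at most $p_j$ for all $j$. We have

$$p_{\lceil tM\rceil}\le4\Lambda\min(a,a^2/t).\tag{A.5}$$

Both factors in the integrand of (2.1) are nonincreasing, so Chebyshev's integral inequality gives $\int_0^1\min(a,a^2/t)\,dt\le\rho/m$. Hence every $v\in V$ has $\max_i|v_i|\le a$ and $\|v\|_1\le C\rho$.

For $|\theta|\le a$, let $S_\theta$ be the polytope of vectors $z$ such that

- $0\le z_i\le1$ on $B$, and $\sum_{i\in B}z_i\ge|B|/8$;
- $z_i=\theta+v_i$ off $B$, for some $v\in V$.

Every $z\in S_\theta$ has $\|z\|_1\ge\rho/8$ and $\|z\|_1\ge\frac34|\theta|-C\rho$. Combining these two bounds, and applying Cauchy–Schwarz on $B$, gives

$$\|z\|_1\ge c|\theta|,\qquad\|z\|^2\ge\rho/64.\tag{A.6}$$

Let $R_1$ and $R_2$ be the indicator functions of $\bar X+\mathbb R_+S_{a/k}$ and $\bar X+\mathbb R_+S_{-a}$.

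*2) Their complexity.* The subdifferential at $\bar X$ is the polar cone. Thus $d(\Xi)=\max_{z\in S_\theta}\langle\Xi,z\rangle_+/\|z\|$, and (A.6) gives

$$d(\Xi)\le\frac8{\sqrt\rho}\left(\frac1M\sum_{i\in B}|\Xi_i|+\frac aM\Big|\sum_{i\notin B}\Xi_i\Big|+H\right),\qquad H=\frac1M\sum_jp_j\Xi_j^*,$$

where $\Xi_j^*$ is the $j$-th largest modulus. The first two terms in the parentheses have $L^2$ norms at most $2\Lambda\rho$ and $\Lambda a/\sqrt M\le C\rho$.

For $y=b(l/M)$,

$$\sum_{j\le l}\Xi_j^*\le ly+\sum_i(|\Xi_i|-y)_+,$$

and the right side has mean $M\int_0^{l/M}b$. Summation by parts and (A.5) give

$$\mathbb EH\le\int_0^1b(t)\,p_{\lceil tM\rceil}\,dt\le4\Lambda\rho.$$

Also $H=\max_{v\in V}\langle\Xi,v\rangle$ is $(a/M)$-Lipschitz in each coordinate. The Efron–Stein inequality gives $\operatorname{Var}H\le\Lambda^2a^2/M\le C\rho^2$. Hence $\mathbb Ed(\Xi)^2\le C_1\rho$.

*3) A typical event.* Put $\delta=1/(2\Lambda)$ and $B_+=\{i\in B:N_i>\delta\}$. Consider the event that

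- $\#\{i:|N_i|\le t\}\le4\Lambda tM$ for all $t\ge a$;
- $|B_+|\ge|B|/8$;
- each sign occurs at least $M/4$ times among the $N_i$ with $i\notin B$.

At $t=2^la$, Chebyshev's inequality shows that the first count exceeds $2\Lambda tM$ with probability at most $1/(tM)$. Summing over $l\ge0$ handles the first condition. Chebyshev's inequality also handles the other two, since $\mathbb P(N_i>\delta)\ge1/4$. The event therefore has probability at least $1-C/(\rho M)\ge3/4$. We work on it from now on.

Let $t$ be the $j$-th smallest of the numbers $\max(|N_i|,a)$. Then $j\le4\Lambda tM$, so $a^2/t\le p_j$. Consequently,

$$|v_i|\le\frac{a^2}{\max(|N_i|,a)}\ \text{ for all }i\quad\Longrightarrow\quad v\in V.\tag{A.7}$$

*4) No weight serves both cones.* Define $z=z'=\mathbf 1_{B_+}$ on $B$. Off $B$, define

$$(z_i,z_i')=\begin{cases}(0,\ 0),&|N_i|<a,\\[2pt](a/k+a^2/N_i,\ -a),&|N_i|\ge a.\end{cases}$$

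By (A.7), $z\in S_{a/k}$ and $z'\in S_{-a}$. Fix any $w=W^2$. The weighted residuals $w(N-e)$ and $w(N-e')$ lie in the respective polar cones, so

$$\sum_iw_iq_i\le0,\qquad q_i:=k(N_i-e_i)z_i+(N_i-e_i')z_i'.\tag{A.8}$$

Choose $t_1,t_2\ge0$ with $e\in t_1S_{a/k}$ and $e'\in t_2S_{-a}$. Put $t_0=\delta/4\le1/8$, and suppose that $t_1\le t_0$ and $t_2\le kt_0$.

On $B_+$,

$$q_i\ge k(\delta-t_0)+\delta-kt_0>0.$$

Off $B$ we have $|e_i|\le2at_0$ and $|e_i'|\le2kat_0$. If $|N_i|\ge a$, then

$$q_i=a(e_i'-e_i)+ka^2\left(1-\frac{e_i}{N_i}\right)\ge ka^2(1-6t_0)>0.$$

All remaining $q_i$ vanish. This contradicts (A.8). Thus $t_1>t_0$ or $t_2>kt_0$, and (A.6) gives the stated alternative.

*5) Each cone alone.* Let $\theta\in\{a/k,-a\}$. Set $w_i=1/|N_i|$ at the pixels off $B$ where $\theta N_i<0$, and $w_i=\varepsilon$ elsewhere. Uniformly over $z\in S_\theta$,

$$\langle wN,z\rangle\le-|\theta|/4+C\rho+O(\varepsilon).$$

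If $k\le ca/\rho$ with $c$ small, this is negative for small $\varepsilon$. Then $wN$ lies in the polar cone, and the output is $\bar X$. ∎

### A.4. Proofs of Theorem 2.3 and Proposition 2.7

The upper bounds in Theorem 2.3 follow from Theorem 2.4, using $k=ma/\rho$ for one model and $W^0$ for several.

For the lower bound with $T=1$, let $R_1$ fix all pixels at $\bar X$ except for $\lfloor\rho M/\Lambda^2\rfloor$ free ones. Then $R_1\in\mathcal R(\rho)$. Every weight returns $Y$ on the free pixels, so the MAE is at least $c\rho$.

For $T\ge2$, use each of the two models of Theorem 2.5, with $k=1$, at least $T/3$ times. With probability at least $3/4$, the average error is then at least $ca/3$. ∎

For Proposition 2.7, draw $\tilde X$ from the conditional law of $\bar X$ given $Y$. Build the weight from $(\tilde X,Y-\tilde X)$ in place of $(\bar X,N)$. These pairs have the same law, so Theorem 2.4 bounds $\mathbb E\|\hat X-\tilde X\|_1$. For any estimator $D$, the triangle inequality gives

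$$\mathbb E\|\tilde X-\bar X\|_1\le2\,\mathbb E\|D(Y)-\bar X\|_1.$$

Take the infimum over $D$ and add the two bounds. ∎

### A.5. Proof of Corollary 3.1

Let $s=(r/n_2)^{2/3}$ and $\xi=g+s^{-1/2}\chi\operatorname{sign}g$, where $g$ is standard Gaussian and $\chi$ is an independent Bernoulli variable of mean $s$. Assumption 2.1 holds with $\Lambda=2$.

We use the following consequence of [12, Corollary 3.12], applied to the symmetric dilation. If an $n_1\times n_2$ matrix has independent symmetric entries of variance one bounded by $K$, its operator norm exceeds $3\sqrt{n_1}+t$ with probability at most $2n_1e^{-ct^2/K^2}$. The norm of a standard Gaussian matrix exceeds $2\sqrt{n_1}+t$ with probability at most $e^{-t^2/2}$. Together these give

$$\mathbb P\big(\|\Xi\|_{\rm op}>5\sqrt{n_1}+t\big)\le3n_1e^{-cst^2}.$$

Put $\lambda=6\sqrt{n_1}$. Since $s\ge n_1^{-2/3}$, integration yields $\mathbb E(\|\Xi\|_{\rm op}-\lambda)_+^2\le C$.

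Let $\mathcal T$ be the tangent space to the rank-$r$ matrices at $\bar X$, and let $J\in\mathcal T$ be the rank-$r$ polar factor of $\bar X$. Then

$$\partial R(\bar X)=\lambda J+\{A\in\mathcal T^\perp:\|A\|_{\rm op}\le\lambda\}.$$

Project $\Xi$ onto $\mathcal T^\perp$, which does not increase its operator norm, and clip the singular values at $\lambda$. This shows that

$$M\,\mathbb Ed(\Xi)^2\le4\dim\mathcal T+\lambda^2r+Cn_2\le C'rn_1.$$

Thus $R\in\mathcal R(\rho)$ with $\rho=C's^{3/2}$. If $a\ge s$, then $\rho\ge a\int_0^sb\ge a\sqrt s$. In either case $a\le Cs$, and Theorem 2.4 applies. ∎

### A.6. Proof of Theorem 3.2

Let the columns of $A$ be an orthonormal basis of $L$, and set

$$\Sigma=A\big(A^\top\operatorname{diag}(N^{-2})A\big)^{-1}A^\top,\qquad v_i=\Sigma_{ii}.$$

The error is $\Sigma$ applied to the vector $(1/N_i)_i$. Given $|N|$, it has mean zero and covariance $\Sigma\operatorname{diag}(N^{-2})\Sigma=\Sigma$. Also $\sum_iv_i/N_i^2=\rho M$. We discard coordinates that vanish on $L$.

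The matrix $\Sigma$ is also the covariance of the Gaussian law on $L$ with density proportional to $\exp(-\sum_jx_j^2/(2N_j^2))$. Changing $N_i$ alters the marginal law of $x_i$, but not the conditional law given $x_i$. Hence

$$v_i=(N_i^{-2}+\eta)^{-1},\qquad\Sigma_{ji}=\alpha_jv_i,$$

where $\eta\ge0$ and the $\alpha_j$ do not depend on $N_i$.

Let $g$ be standard Gaussian, $v=(g^{-2}+\eta)^{-1}$ and $\gamma=\sqrt{2/\pi}$. Use $(1+\eta g^2)^{-1}=\int_0^\infty e^{-y}\cos(\sqrt\eta\,gy)\,dy$, and then substitute $t^2/2=y+\eta y^2/2$. This gives

$$\mathbb E\frac v{g^2}=\int_0^\infty e^{-y-\eta y^2/2}\,dy=\int_0^\infty\frac{te^{-t^2/2}}{\sqrt{1+\eta t^2}}\,dt=\frac1\gamma\,\mathbb E\sqrt v.$$

Differentiation in $\eta$, justified by $v\le g^2$, gives $\mathbb Ev^{3/2}=2\gamma\,\mathbb E(v^2/g^2)$. Apply these two identities to each $N_i$, conditionally on the others, and sum:

$$\sum_i\mathbb E\sqrt{v_i}=\gamma\rho M,\qquad\sum_{i,j}\mathbb E\frac{\Sigma_{ji}^2}{\sqrt{v_i}}=2\gamma\,\mathbb E\operatorname{tr}\Sigma.$$

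The first identity and Jensen's inequality give the MAE bound and the lower MSE bound. Next, $\operatorname{tr}\Sigma=\sum_{i,j}\Sigma_{ji}P_{ij}$ and $\sum_jP_{ij}^2=P_{ii}$. By Cauchy–Schwarz,

$$(\mathbb E\operatorname{tr}\Sigma)^2\le2\gamma\,\mathbb E\operatorname{tr}\Sigma\cdot\sum_iP_{ii}\,\mathbb E\sqrt{v_i}.$$

Since $\mathrm{MSE}=\mathbb E\operatorname{tr}\Sigma/M$, the upper bound follows.

Finally, fix $N$ and $W$, and let $P_W$ be the weighted least squares projector onto $L$. For a uniform diagonal sign matrix $D$, the error on $DL$ has the same norm as $P_WDN$. The vector $DN$ has mean zero and covariance $\operatorname{diag}(N^2)$. By the Gauss–Markov theorem, the mean of $\|P_WDN\|^2$ is minimized at $W=W^*$. ∎
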